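\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\hat{\mathbb{E}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Proof of the Convergence Theorem for MultiFun-DAG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MultiFun-DAG is a directed acyclic graphical model whose nodes carry several noisy curves. Lan et al.\ (2024) fit it by a regularized EM algorithm. Their main theorem bounds the error after $S$ iterations by a geometrically decreasing term plus a statistical term. This paper gives a short, self-contained proof. The data enter only through one sample covariance matrix, and one least-squares comparison controls the whole M-step. The resulting bound is explicit and needs no sample splitting. For $N$ samples and penalty $\lambda$, it improves the statistical term from order $(\sqrt{S/N}+\lambda)^{1/2}$ to order $N^{-1/2}+\lambda$. The original hypotheses, read literally, turn out to hold only in degenerate models. The proof works under weaker hypotheses, which we verify for a family of models with arbitrary graphs.
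\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) records which variables of a system act on which others. In the MultiFun-DAG model of \citet{lan}, each variable is a collection of curves. The curves are expanded in unknown bases, and their hidden coefficients follow a linear structural equation model. An Expectation-Maximization (EM) algorithm with a group lasso penalty estimates the bases and the graph together.

The main guarantee for this algorithm is Theorem 3 of \citet{lan}. It says that if the population update is contractive near the truth, then the sample iterates approach the truth geometrically, up to a statistical error. The original development has twelve lemmas. It uses a null-consistency argument for the group lasso, a union bound over all causal orders, and perturbation theorems for eigenvalues, singular values and polar factors. Six separate failure probabilities are tracked.

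Only two questions need an answer: (1) how much does sampling change the objective of the M-step, and (2) how far can that change move the minimizer? Our contributions are the following.
\begin{itemize}
\item We answer the first question with a single random number, simultaneously for all parameters and all orders (Lemma \ref{lem:E}).
\item We answer the second by adding two optimality inequalities, for the bases and the edge weights at once (Lemma \ref{lem:M}). These two lemmas give Theorem \ref{thm:main}, which implies the original theorem with its constants (Corollary \ref{cor:lan}).
\item Separately from that proof, we examine when the hypotheses can hold (Section \ref{sec:scope}).
\end{itemize}

\section{Related Work}

\subsection{Guarantees for the EM algorithm}

The closest work is \citet{lan}, and we know of no other proof of their theorem. The passage from a one-step bound to a bound on the iterates is due to \citet{bwy}. Both proofs end with it, and we write it out.

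Our other ingredients are also classical. The dependence of Gaussian EM on the sample covariance alone appears in \citet{rubin}; see \citet{dagan} for a finite-sample analysis in latent trees. That quadratic growth makes a minimizer stable under Lipschitz perturbations is a standard principle \citep[Chapter 4]{bonnans}. The basis update is the orthogonal Procrustes problem \citep{schonemann}. EM modulo a symmetry group is studied by \citet{mallik}. What is new here is that these ideas replace the whole one-step analysis of MultiFun-DAG and sharpen its conclusion.

\subsection{DAG structural learning methods}

\citet{peters} proved that equal error variances identify a Gaussian DAG. \citet[Theorem 7]{loh} showed that the true weights then uniquely minimize the least-squares score. Proposition \ref{prop:id} reproves these known facts by removing sinks, as in \citet{ghoshal} and \citet{chen}. Selecting an order through a gap in the score goes back at least to \citet{geer} and \citet{loh}. More recently, \citet{deng} give finite-sample bounds for fully observed DAGs, and \citet{zhang} prove consistency of a two-stage method for latent DAGs. Those guarantees concern other estimators.

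\section{Model and Algorithm}

\subsection{Multi-functional DAG}

There are $P$ nodes. Node $j$ has $L_j$ curves, each observed at $T$ points, and a basis $B_j\in\mathbb{R}^{T\times K_j}$ with $B_j^\top B_j=I$ and $K_j<T$. Put $L=\sum_jL_j$, $M=\sum_jL_jK_j$ and $p=LT$. An observation $Y=(Y_{jl})\in\mathbb{R}^p$ and its hidden coefficients $x=(x_{jl})\in\mathbb{R}^M$ satisfy
\[
Y_{jl}=B_jx_{jl}+\varepsilon_{jl},\qquad x=C^\top x+\xi .
\]
The noises $\varepsilon_{jl}\sim\mathcal{N}(0,r_{jl}^2I)$ and $\xi\sim\mathcal{N}(0,\omega^2I)$ are independent and have positive variances. Thus $x$ has covariance $\Sigma=\omega^2(I-C)^{-\top}(I-C)^{-1}$.

For an order $\pi$ of the nodes, let $\calC(\pi)$ be the linear space of matrices whose block $C_{ij}$ vanishes unless $\pi(i)<\pi(j)$. The matrix $C$ is required to be \emph{acyclic}, that is, to lie in some $\calC(\pi)$. Lan et al.\ parametrize the blocks as Kronecker products $C^L_{ij}\otimes C^K_{ij}$, but their proofs treat the blocks as unrestricted. We do the same. Under the hypotheses of their theorem the two problems coincide, by Proposition \ref{prop:literal}(1).

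Write $\Theta=(C,B,(r_{jl}^2),\omega^2)$, and let $D$ be the Euclidean distance between such tuples. The data are $N$ independent copies of $Y$ under the true parameter $\Theta^*$, with covariance $\Sigma_Y^*\succ0$. Let $\Pi_0^*=\{\pi:C^*\in\calC(\pi)\}$.

\subsection{Rotations and the equivalence class}

Given orthogonal matrices $Q_j\in\mathbb{R}^{K_j\times K_j}$, put $Q=\diag(I_{L_j}\otimes Q_j)$. The \emph{rotation} $B_j\mapsto B_jQ_j$, $C\mapsto Q^\top CQ$ amounts to replacing $x$ by $Q^\top x$. It preserves $D$, the graph and the law of $Y$, and it commutes with the updates below. Let $\mathfrak{D}$ be the set of rotations of $\Theta^*$.

\subsection{Regularized EM estimation}

\textbf{Expectation-step.} Put $\tilde B=\diag(I_{L_j}\otimes B_j)$ and $\Lambda=\diag(r_{jl}^2I_{K_j})$. Under $\Theta$, the vector $\tilde B^\top Y$ is $x$ plus independent $\mathcal{N}(0,\Lambda)$ noise, and the part of $Y$ orthogonal to the range of $\tilde B$ is independent of both. Hence
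\begin{equation}\label{eq:post}
x\mid Y\sim\mathcal{N}(H\tilde B^\top Y,\ H\Lambda),\qquad H=\Sigma(\Sigma+\Lambda)^{-1}.
\end{equation}
Let $\E_\Theta$ denote expectation when $Y\sim\mathcal{N}(0,\Sigma_Y^*)$ and $x$ is then drawn from \eqref{eq:post}. Define $\En_\Theta$ in the same way, with $Y$ drawn uniformly from the sample in use.

\textbf{Maximization-step.} For a candidate $(B,C)$, stack the residuals $e_{jl}=Y_{jl}-B_jx_{jl}$ and $e_0=x-C^\top x$ into a vector $e(B,C)$. With $|\cdot|$ the Euclidean norm, put
\[
F_n(B)=\sum_{j,l}\En_\Theta|e_{jl}|^2,\qquad G_n(C)=\En_\Theta|e_0|^2,\qquad \calR(C)=\sum_{i,j}\|C_{ij}\|_F .
\]
The update $\calM_n(\Theta)$ takes any minimizer $(\hat B,\hat C)$ of $F_n+G_n+\lambda\calR$ over orthonormal bases and acyclic $C$. With $\hat e=e(\hat B,\hat C)$, it then sets
\[
\hat r_{jl}^2=\En_\Theta|\hat e_{jl}|^2/T,\qquad \hat\omega^2=\En_\Theta|\hat e_0|^2/M .
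\]
This is Algorithm 1 of \citet{lan}, with the factor $1/T$ restored in their formula for $\hat r^2_{jl}$. As in their analysis, the M-step means these updates, solved exactly. The iterates $\Theta^{(s+1)}=\calM_n(\Theta^{(s)})$ may use the full sample at every step, or one of $S$ batches of size $N/S$.

\section{Theoretical Properties}

\begin{definition}[Population analogs]
Define $F$ and $G$ like $F_n$ and $G_n$, with $\E_\Theta$ in place of $\En_\Theta$. Let $\calM^\mu(\Theta)$ be the update computed with $\E_\Theta$ and penalty $\mu$. Let $\calM^\mu_\pi(\Theta)$ be the same update with $C$ restricted to $\calC(\pi)$. Let $C_\Theta(\pi)$ minimize $G$ on $\calC(\pi)$, with minimum value $g_\pi(\Theta)$.
\end{definition}

Fix $\mu\in[0,\lambda]$, a radius $\tilde r>0$ and a tolerance $\eta>0$. Let $d(\Theta)$ be the $D$-distance from $\Theta$ to a target set, either $\{\Theta^*\}$ or $\mathfrak{D}$, and let $\calU=\{\Theta:d(\Theta)\le\tilde r\}$. With $\Phi=\E_\Theta[xx^\top]$ and $Z_j=\sum_l\E_\Theta[Y_{jl}x_{jl}^\top]$, define
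\begin{gather*}
v=\sup_{\Theta\in\calU}\E_\Theta(|x|^2+|Y|^2),\qquad
c=\sup_{\Theta\in\calU}\max_\pi\calR(C_\Theta(\pi)),\\
a=\inf_{\Theta\in\calU}\min\{\sigma_{\min}(\Phi),\sigma_{\min}(Z_1),\dots,\sigma_{\min}(Z_P)\}.
\end{gather*}
Call $\pi$ \emph{competitive} at $\Theta$ if $g_\pi(\Theta)<\min_{\pi'}g_{\pi'}(\Theta)+\eta$.

\begin{condition}[Non-degeneracy]\label{con:nd}
The constants $v$ and $c$ are finite, and $a>0$.
\end{condition}

\begin{condition}[Contraction]\label{con:con}
There is $\kappa\in(0,1)$ such that $d(\calM^\mu_\pi(\Theta))\le\kappa\,d(\Theta)$ whenever $\Theta\in\calU$ and $\pi$ is competitive at $\Theta$.
\end{condition}

Condition \ref{con:nd} always holds for small $\tilde r$ (Proposition \ref{prop:id}). Condition \ref{con:con} is our form of the contraction hypothesis of Lan et al.

For a sample of size $n$, put
\[
t=\Big\|\frac1n\sum_{i=1}^nw_iw_i^\top-I\Big\|_{\rm op},\qquad w_i=(\Sigma_Y^*)^{-1/2}Y^{(i)} .
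\]
This is the only random quantity that has to be controlled.

\begin{lemma}[Expectation-step]\label{lem:E}
For every $\Theta$, and all linear functions $U,U'$ of $(x,Y)$ with values in the same Euclidean space,
\begin{equation}\label{eq:E}
\big|(\En_\Theta-\E_\Theta)\langle U,U'\rangle\big|\le t\,\|U\|\,\|U'\|,
\qquad\text{where }\|U\|^2=\E_\Theta|U|^2 .
\end{equation}
Moreover, $\Pr(t>\tau)\le p(p+1)/(n\tau^2)$ for every $\tau>0$.
\end{lemma}
\begin{proof} See Appendix \ref{app:E}. \end{proof}

\begin{lemma}[Maximization-step]\label{lem:M}
Assume Condition \ref{con:nd}, $t\le\tau\le1/2$ and $2v\tau+\lambda c<\eta$. Let $\Theta\in\calU$, and let $\pi$ be any order with $\hat C\in\calC(\pi)$. Then $\pi$ is competitive at $\Theta$, and
\begin{equation}\label{eq:eps}
D(\calM_n(\Theta),\calM^\mu_\pi(\Theta))\le
\epsilon:=(1+4v)\,\frac{4v\tau+P(\lambda-\mu)}{a}+5v\tau .
\end{equation}
\end{lemma}
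\begin{proof} See Appendix \ref{app:M}. \end{proof}

\begin{theorem}[Convergence]\label{thm:main}
Assume Conditions \ref{con:nd} and \ref{con:con}, and let $\Theta^{(0)}\in\calU$. Suppose that $\tau>0$ and the number $\epsilon$ in \eqref{eq:eps} satisfy
\begin{equation}\label{eq:small}
\tau\le1/2,\qquad 2v\tau+\lambda c<\eta,\qquad \epsilon\le(1-\kappa)\tilde r .
\end{equation}
On the event that $t\le\tau$ for each sample used,
\[
d(\Theta^{(S)})\le\kappa^Sd(\Theta^{(0)})+\frac{\epsilon}{1-\kappa}.
\]
Without splitting, this event serves all $S$ and has probability at least $1-p(p+1)/(N\tau^2)$. With $S$ batches of size $n$, it has probability at least $1-Sp(p+1)/(n\tau^2)$.
\end{theorem}
\begin{proof}
Suppose $\Theta^{(s)}\in\calU$, and take $\pi$ as in Lemma \ref{lem:M}. Since $d$ is $1$-Lipschitz,
\[
d(\Theta^{(s+1)})\le d(\calM^\mu_\pi(\Theta^{(s)}))+\epsilon\le\kappa\,d(\Theta^{(s)})+\epsilon\le\tilde r .
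\]
So the iterates stay in $\calU$, and summing the geometric series gives the bound. The probabilities follow from Lemma \ref{lem:E} and a union bound over the batches.
\end{proof}

We now recover the original statement. Let the target be $\{\Theta^*\}$ and put $n=N/S$. Among the hypotheses of Theorem 3 of \citet{lan}, including those built into its radius and constants, are the following.
\begin{itemize}
\item[(H1)] Condition \ref{con:nd} holds.\footnote{Their $\mathtt{c}_{\sup}$ is $c$, and their $\mathtt{s}_{\inf}$ is $\inf_{\calU}\sigma_{\min}(\Phi)$. They define $\mathtt{b}_{\inf}$ from the summands of $Z_j$ and use it as a lower bound for $\sigma_{\min}(Z_j/L_j)$. We follow its use. Their radius comes from a continuity argument, and Proposition \ref{prop:id}(3) proves (H1) by the same means.}
\item[(H2)] At each $\Theta\in\calU$, every order that does not minimize $g_\pi(\Theta)$ exceeds the minimum by more than $\eta_2$. Here $\eta_2>\lambda(2\delta_1+1)c$, with $\lambda>0$ and $\delta_1\in(0,1/2)$.
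\item[(H3)] Every value of the population update satisfies $D(\calM^\mu(\Theta),\Theta^*)\le\kappa D(\Theta,\Theta^*)$ on $\calU$.
\end{itemize}
Their statement has $\mu=\lambda$, whereas their lemmas compare the sample update with $\mu=0$. We treat both readings. Their remaining hypotheses are not needed. For parameters $\varrho_1,\dots,\varrho_6\in(0,1)$, their failure probability is $\delta=S(2\varrho_1+MP!\varrho_2+\varrho_3+P\varrho_4+P\varrho_5+M\varrho_6)$, and their error is
\[
\epsilon_{\rm L}=\left(
\frac{2\sqrt{\frac{\mathtt{d}_{\sup}^4\mathtt{x}_{\sup}^4}{\varrho_1n}}+\lambda(2\delta_1+1)c}
{\mathtt{s}_{\inf}-\sqrt{\frac{\mathtt{x}_{\sup}^4}{n}+\sqrt{\frac{\mathtt{x}_{\sup}^8}{\varrho_3n}}}}
+\frac{P\Big(\frac{\mathtt{y}_{\sup}^2}{n}+\sqrt{\frac{\mathtt{y}_{\sup}^4}{\varrho_4n}}\Big)}
{\Big(\mathtt{b}_{\inf}-\sqrt{\frac{\mathtt{y}_{\sup}^2}{n}+\sqrt{\frac{\mathtt{y}_{\sup}^4}{\varrho_5n}}}\Big)^2}
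\right)^{1/2}+\rho .
\]
The remainder $\rho$ accounts for the variance parameters, and they write it as $O(n^{-1/2})$. Their constants and denominators are positive by assumption, so
\begin{equation}\label{eq:lower}
\epsilon_{\rm L}\ge\sqrt{\lambda c/\mathtt{s}_{\inf}}+\rho .
\end{equation}
The result of \citet{bwy} that their proof invokes also requires $\Theta^{(0)}\in\calU$ and $\epsilon_{\rm L}\le(1-\kappa)\tilde r$. We state these two implicit requirements explicitly.

\begin{corollary}[Theorem 3 of Lan et al.]\label{cor:lan}
Assume {\rm(H1)--(H3)}, $\Theta^{(0)}\in\calU$ and $\epsilon_{\rm L}\le(1-\kappa)\tilde r$. With or without splitting, with probability at least $1-\delta$,
\[
D(\Theta^{(S)},\Theta^*)\le\kappa^SD(\Theta^{(0)},\Theta^*)+\frac{\epsilon_{\rm L}}{1-\kappa}.
\]
Here $\rho=An^{-1/2}$ if $\mu=\lambda$, and $\rho=An^{-1/2}+\lambda c/M$ if $\mu=0$. The constant $A$ depends only on $p,v,a,\tilde r,\kappa,\eta_2,\delta_1,\varrho_6$.
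\end{corollary}
\begin{proof} See Appendix \ref{app:lan}. \end{proof}

The term $\lambda c/M$ in the second reading is the effect of the penalty on $\omega^2$. Their own bound for $\omega^2$ (their Lemma 12) contains a term at least as large. For small $\lambda$ it can be omitted, because the penalty term in \eqref{eq:eps} is linear in $\lambda$.

\begin{corollary}[Asymptotic property]\label{cor:asym}
Assume Conditions \ref{con:nd} and \ref{con:con} with $\mu=0$, let $\Theta^{(0)}\in\calU$, and use the full sample. If $\lambda\to0$ as $N\to\infty$, then, uniformly in $S$,
\[
d(\Theta^{(S)})\le\kappa^Sd(\Theta^{(0)})+O_{\Pr}(N^{-1/2}+\lambda).
\]
Also $d(\Theta^{(S)})\to0$ almost surely as $N,S\to\infty$, with no restriction on $N/S$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:E} gives $t=O_{\Pr}(N^{-1/2})$, and the strong law gives $t\to0$ almost surely. Apply the deterministic part of Theorem \ref{thm:main} with $\tau=t+1/N$.
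\end{proof}

For $\lambda\asymp N^{-1/2+\nu}$ with $0<\nu<1/2$, this rate is $N^{-1/2+\nu}$. Corollary 1 of \citet{lan} gives $(N/S)^{-1/4+\nu/2}$.

\section{Scope of the Hypotheses}\label{sec:scope}

The proof of Theorem \ref{thm:main} uses nothing in this section. The first result covers Theorems 1 and 2 of \citet{lan} and shows that their omega-min condition is automatic.

\begin{proposition}[Equivalence class and self-consistency]\label{prop:id}
\leavevmode
\begin{enumerate}
\item[(1)] A parameter gives the true law of $Y$ if and only if it lies in $\mathfrak{D}$.
\item[(2)] At $\Theta^*$, the only acyclic minimizer of $G$ is $C^*$, and $\calM^0_\pi(\Theta^*)=\Theta^*$ for $\pi\in\Pi_0^*$.
\item[(3)] For small $\tilde r$ and $\eta$, Condition \ref{con:nd} holds and all orders competitive on $\calU$ lie in $\Pi_0^*$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:id}. \end{proof}

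By part (3) and Lemma \ref{lem:M}, for small $\tilde r$ and $\eta$ every update in Theorem \ref{thm:main} selects a true causal order. The next result explains why we stated that theorem more generally than the original.

\begin{proposition}[Literal hypotheses]\label{prop:literal}
\leavevmode
\begin{enumerate}
\item[(1)] With or without the Kronecker constraint, {\rm(H3)} forces $K_j=1$ for all $j$. Every block is then a Kronecker product.
\item[(2)] If $\mu>0$, then {\rm(H3)} forces $C^*=0$, and {\rm(H2)} and {\rm(H3)} together force $P=1$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:literal}. \end{proof}

A proof confined to the literal hypotheses would therefore say little. Taking $\mu=0$ and the target $\mathfrak{D}$ in Condition \ref{con:con} removes these obstructions.

\begin{proposition}[Models satisfying the conditions]\label{prop:ex}
Suppose $K_j=K$ for all $j$ and $K^2/T^2+1/L<1$. Fix $B^*$ and $\omega^*$. If $C^*$ and the $r_{jl}^*$ are small enough, then Conditions \ref{con:nd} and \ref{con:con} hold with $\mu=0$, target $\mathfrak{D}$, and small $\tilde r$ and $\eta$. The true DAG is arbitrary.
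\end{proposition}
\begin{proof} See Appendix \ref{app:ex}. \end{proof}

\section{Conclusion}

The convergence theorem for MultiFun-DAG follows from one covariance estimate and one least-squares comparison. The argument also improves the rate and applies when the same data are used at every step.

As in the original, the M-step is solved exactly, and contraction of the population update is a hypothesis. Our extension to the target $\mathfrak{D}$ is proved for unrestricted blocks. With an active Kronecker constraint, a case that the original hypotheses exclude, the growth inequality \eqref{eq:growth} would have to be assumed or proved separately.

\appendix
\section*{Appendix}
\section{Proofs for the convergence theorem}

\subsection{Proof of Lemma \ref{lem:E}}\label{app:E}

Put $w=(\Sigma_Y^*)^{-1/2}Y$. By \eqref{eq:post}, the conditional means of $U$ and $U'$ given $Y$ are $Ww$ and $W'w$ for some matrices $W,W'$. Jensen's inequality gives $\|W\|_F\le\|U\|$ and $\|W'\|_F\le\|U'\|$. The conditional covariance does not depend on $Y$, so it cancels in $\En_\Theta-\E_\Theta$. The left side of \eqref{eq:E} is therefore
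\[
\Big|\tr\Big[W\Big(\frac1n\sum_iw_iw_i^\top-I\Big)W'^\top\Big]\Big|\le t\,\|W\|_F\|W'\|_F .
\]
The $w_i$ are independent standard normal vectors. Bounding the operator norm by the Frobenius norm gives
\[
\E t^2\le\frac1n\E\|ww^\top-I\|_F^2=\frac{\E|w|^4-p}{n}=\frac{p(p+1)}n .
\]
Markov's inequality finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:M}}\label{app:M}

Fix $\Theta$ and omit it from the notation. Taking $U=U'=e_0$ in \eqref{eq:E} gives $(1-\tau)G\le G_n\le(1+\tau)G$.

\textbf{The order.} Let $\pi_0$ be an order with the least score. Comparing $\hat C$ with $C_\Theta(\pi_0)$ gives
\[
(1-\tau)g_\pi\le G_n(\hat C)\le(1+\tau)g_{\pi_0}+\lambda c .
\]
Every score is at most $G(0)\le v$. Hence $g_\pi-g_{\pi_0}\le2v\tau+\lambda c<\eta$, and $\pi$ is competitive.

\textbf{Quadratic growth.} Let $\bar B,\bar C$ be the bases and weights of $\calM^\mu_\pi(\Theta)$. Put $\bar e=e(\bar B,\bar C)$ and $\Delta^2=\|\hat B-\bar B\|_F^2+\|\hat C-\bar C\|_F^2$.

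On orthonormal bases, $F(B)$ is a constant minus $2\sum_j\tr(B_j^\top Z_j)$. Write $Z_j=O_jV_j$ with $V_j=(Z_j^\top Z_j)^{1/2}\succeq aI$, so that $O_j^\top O_j=I$. Expanding the square shows that
\[
F(B)-F(O)=\sum_j\tr\big[(B_j-O_j)V_j(B_j-O_j)^\top\big]\ge a\|B-O\|_F^2 .
\]
In particular $\bar B=O$. Next, $G(C)=\tr[(I-C)^\top\Phi(I-C)]$ with $\Phi\succeq aI$. So $G+\mu\calR$ is $2a$-strongly convex, and on the linear space $\calC(\pi)$ it exceeds its minimum by at least $a\|C-\bar C\|_F^2$. Together,
\begin{equation}\label{eq:growth}
a\Delta^2\le\E|\hat e|^2-\E|\bar e|^2+\mu\big(\calR(\hat C)-\calR(\bar C)\big).
\end{equation}

\textbf{The comparison.} Optimality of $(\hat B,\hat C)$ for the sample objective gives
\[
0\le\En|\bar e|^2-\En|\hat e|^2+\lambda\big(\calR(\bar C)-\calR(\hat C)\big).
\]
Add this to \eqref{eq:growth}. Then use \eqref{eq:E} and the fact that $\calR$ is a norm with $\calR\le P\|\cdot\|_F$:
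\begin{align*}
a\Delta^2&\le(\E-\En)\langle\hat e-\bar e,\hat e+\bar e\rangle+(\lambda-\mu)\big(\calR(\bar C)-\calR(\hat C)\big)\\
&\le\tau\|\hat e-\bar e\|\,\|\hat e+\bar e\|+P(\lambda-\mu)\Delta .
\end{align*}
Comparison with $C=0$ gives $G(\bar C)\le v$ and $G(\hat C)\le2G_n(\hat C)\le2G_n(0)\le3v$. Also $F\le2v$ on orthonormal bases. Thus $\|\bar e\|^2\le3v$, $\|\hat e\|^2\le5v$ and $\|\hat e+\bar e\|\le4\sqrt v$. The form of the residuals gives $\|\hat e-\bar e\|\le\sqrt v\,\Delta$. Therefore
\[
\Delta\le\frac{4v\tau+P(\lambda-\mu)}a .
\]

\textbf{The variances.} Let $k$ run over the index $0$ and the pairs $jl$. Each updated variance is the mean square of a block $e_k$, divided by $T$ or $M$. By \eqref{eq:E} and Cauchy--Schwarz, the sum of the absolute differences between the sample and population variances is at most
\[
\sum_k\big|\En|\hat e_k|^2-\E|\bar e_k|^2\big|
\le\tau\|\hat e\|^2+\sum_k\|\hat e_k-\bar e_k\|\,\|\hat e_k+\bar e_k\|
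\le5v\tau+4v\Delta .
\]
Adding $\Delta$ gives \eqref{eq:eps}. \qed

\subsection{Proof of Corollary \ref{cor:lan}}\label{app:lan}

Take $\eta=\eta_2$ and $\tau=\sqrt{p(p+1)/(\varrho_6n)}$. The event in Theorem \ref{thm:main} then fails with probability at most $S\varrho_6\le\delta$. By (H2), the competitive orders are exactly the optimal ones, and $\eta-\lambda c>2\delta_1\eta_2/(1+2\delta_1)$. So the first two inequalities in \eqref{eq:small} hold for all $n$ beyond some $n_0$ that does not depend on $\lambda$. Choose $A\ge\tilde r\sqrt{n_0}$ so large that the value of $\epsilon$ at $\mu=\lambda$ is at most $An^{-1/2}$. The requirement $\epsilon_{\rm L}\le(1-\kappa)\tilde r$ then forces $n>n_0$.

Suppose (H3) holds with $\mu=\lambda$. The first step of Appendix \ref{app:M}, with $\E$ in place of $\En$ and $\tau=0$, shows that $\calM^\lambda$ uses an optimal order. Ties between orders are excluded by Proposition \ref{prop:literal}(2). Hence Condition \ref{con:con} is (H3), and Theorem \ref{thm:main} applies with $\epsilon\le\rho\le\epsilon_{\rm L}$.

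Suppose (H3) holds with $\mu=0$. For every optimal $\pi$, the point $\calM^0_\pi(\Theta)$ is a value of $\calM^0(\Theta)$, so Condition \ref{con:con} is again (H3). The updates $\calM^\lambda_\pi$ and $\calM^0_\pi$ differ only in $C$ and $\omega^2$. Their weights $C^\lambda$ and $C^0$ satisfy
\[
\mathtt{s}_{\inf}\|C^\lambda-C^0\|_F^2\le G(C^\lambda)-G(C^0)\le\lambda c .
\]
Lemma \ref{lem:M} with $\mu=\lambda$ and inequality \eqref{eq:lower} now give
\[
D(\calM_n(\Theta),\calM^0_\pi(\Theta))\le An^{-1/2}+\sqrt{\lambda c/\mathtt{s}_{\inf}}+\lambda c/M\le\epsilon_{\rm L}.
\]
The recursion in the proof of Theorem \ref{thm:main} applies with $\epsilon_{\rm L}$ in place of $\epsilon$. \qed

\section{Proofs concerning the hypotheses}

\subsection{Proof of Proposition \ref{prop:id}}\label{app:id}

An acyclic $C$ is determined by $J=(I-C)(I-C)^\top$. Indeed, $J_{ii}=1$ exactly when row $i$ of $C$ vanishes, and acyclicity provides such an $i$. Column $i$ of $J$ then equals column $i$ of $I-C$. Subtract the outer product of this column from $J$, delete row and column $i$, and induct. Note also that $\det(I-C)=1$.

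(1) Rotations preserve the law of $Y$. Conversely, $Y_{jl}$ has covariance $B_j\Sigma_{jl,jl}B_j^\top+r_{jl}^2I$. Since $K_j<T$, its least eigenvalue is $r_{jl}^2$. Subtracting $r_{jl}^2I$ leaves a matrix with the same range as $B_j$. So a parameter giving the true law has $r=r^*$ and, after a rotation, $B=B^*$. It follows that $\Sigma=\Sigma^*$. Now $\det\Sigma=\omega^{2M}$ determines $\omega^2$, and $J=\omega^2\Sigma^{-1}$ determines $C$.

(2) Under $\E_{\Theta^*}$, the pair $(x,Y)$ has its true law. Hence $G(C)=\omega^{*2}\|W\|_F^2$ with $W=(I-C^*)^{-1}(I-C)$. Since $\det W=1$, the arithmetic-geometric mean inequality gives $\|W\|_F^2\ge M$, with equality only if $W$ is orthogonal. In that case $C$ and $C^*$ have the same $J$, so $C=C^*$. Next, $Z_j=B_j^*\sum_l\Sigma^*_{jl,jl}$ has full column rank and polar factor $O_j=B_j^*$. The residuals at $(B^*,C^*)$ are the true noises, so the variances are reproduced as well.

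(3) By \eqref{eq:post}, the matrices $\Phi$ and $Z_j$ are continuous in $\Theta$, and they have full column rank at $\Theta^*$. So the least-squares solutions $C_\Theta(\pi)$ and scores $g_\pi(\Theta)$ are continuous near $\Theta^*$. By (2), each of the finitely many orders outside $\Pi_0^*$ has a positive score gap at $\Theta^*$. This proves the claim near $\Theta^*$, and rotation invariance extends it to $\mathfrak{D}$. \qed

\subsection{Proof of Proposition \ref{prop:literal}}\label{app:literal}

(1) By (H3), the update fixes $\Theta^*$. It therefore fixes every rotation of $\Theta^*$; this remains true under the Kronecker constraint, which rotations preserve. If some $K_j\ge2$, these fixed points accumulate at $\Theta^*$, contradicting $\kappa<1$.

(2) At $\Theta^*$, the matrix $C^*$ minimizes $G+\mu\calR$ by (H3), and it minimizes $G$ by Proposition \ref{prop:id}(2). Differentiating along $h\mapsto hC^*$ at $h=1$ gives $\mu\calR(C^*)=0$. So $C^*=0$.

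Suppose $P\ge2$, and call the scalar coordinates $x_{11}$ and $x_{21}$ simply $1$ and $2$. Obtain $\Theta$ from $\Theta^*$ by adding a small $h>0$ both to $r_{11}^2$ and to the weight from coordinate $1$ to coordinate $2$. By \eqref{eq:post},
\[
\Phi=\Sigma+H(\Sigma^*+\Lambda^*-\Sigma-\Lambda)H^\top .
\]
This matrix is diagonal apart from $\Phi_{12}=\Phi_{21}$. With $H^*_{ii}\in(0,1)$ the diagonal entries of $H$ at $h=0$,
\[
\Phi_{12}=\omega^{*2}(1-H^*_{11}H^*_{22})h+O(h^2),\qquad
\Phi_{11}-\Phi_{22}=-(H^*_{11})^2h+O(h^2).
\]
The score of an order is $\tr\Phi-\Phi_{12}^2/\Phi_{11}$ if node $1$ precedes node $2$, and $\tr\Phi-\Phi_{12}^2/\Phi_{22}$ otherwise. These numbers are different, but their difference tends to $0$ with $h$. This contradicts (H2). \qed

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Drop the acyclicity and positivity constraints on the input of $\calM^0_\pi$, and keep the bases orthonormal. The formulas \eqref{eq:post}, $O_j=Z_j(Z_j^\top Z_j)^{-1/2}$ and least squares make $\calM^0_\pi(\Theta)$ a smooth function of $(\Theta,\Theta^*)$ near $\Theta=\Theta^*=(0,B^*,0,\omega^{*2})$.

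At that point, the tangent directions orthogonal to $\mathfrak{D}$ are those with $B_j^{*\top}\dot B_j=0$ for all $j$. Move $\Theta$ in such a direction. To first order, $\tilde B^\top Y$ is unchanged, $H=I-\Lambda/\omega^{*2}$ and $H\Lambda=\Lambda$. Hence, to first order,
\[
\Phi=\omega^{*2}I-\Lambda,\qquad Z_j=B_j^*\sum_l(\omega^{*2}-r_{jl}^2),
\]
and the update is
\[
\Big(0,\ B^*,\ \big(Kr_{jl}^2/T\big)_{jl},\ \omega^{*2}-\frac1L\sum_{j,l}r_{jl}^2\Big).
\]
On these directions, the derivative therefore has norm at most $(K^2/T^2+1/L)^{1/2}<1$.

Rotations act freely on the bases, so the tangent space of $\mathfrak{D}$ varies continuously with $\Theta^*$. For small $C^*$ and $r^*$, the derivative at $\Theta^*$ thus still has norm at most some $\kappa_0<1$ on the directions orthogonal to $\mathfrak{D}$, for every $\pi$.

Now take $\Theta$ near $\mathfrak{D}$, and rotate it so that $\Theta^*$ is a nearest point of $\mathfrak{D}$. Then $\Theta-\Theta^*$ is orthogonal to $\mathfrak{D}$ at $\Theta^*$. It differs by $O(d(\Theta)^2)$ from its projection onto the tangent space of the parameter manifold. For $\pi\in\Pi_0^*$, Proposition \ref{prop:id}(2) and Taylor's theorem give
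\[
d(\calM^0_\pi(\Theta))\le\kappa_0\,d(\Theta)+O(d(\Theta)^2).
\]
Choose $\kappa\in(\kappa_0,1)$, and take $\tilde r$ and $\eta$ small. Proposition \ref{prop:id}(3) completes the proof. \qed

\end{document}
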